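# Robust Lossy Coding with Receiver-Side Linear Measurements: Exact Rates for Bernoulli, Gaussian and Some Non-Gaussian Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*—An encoder describes a memoryless source to a decoder that can also take noiseless linear measurements of the whole source block. Each measurement may depend on the message and on the earlier outcomes, and the measuring device may fail at a time that the encoder cannot predict. The minimum rate is determined, for any finite set of failure times and positive distortion targets, in two cases: (*i*) a Bernoulli source with parity measurements and Hamming distortion; (*ii*) a Gaussian source with real measurements and squared error. The first result rests on a sharp inequality for affine subspaces, and its zero-rate case is Massey's problem on linear lossy compression. The second is an equality case of a lower bound valid for all sources with finite variance and differential entropy. This bound is also attained by every bi-Lipschitz image of a Gaussian variable plus independent Gaussian noise, provided that the measurement budgets and one distortion target are below explicit thresholds. For such a source and a single positive budget, adapting the measurements to earlier outcomes strictly lowers the rate, unless the source is a Gaussian scale mixture.

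## I. Introduction

A receiver in a sensor network or a remote storage system can learn about data in two ways: it can be told by a node that holds the data, or it can measure. Both consume resources, and a designer needs to know the exchange rate between them. The side information "vending machine" of [2] poses this question in a setting where the message also tells the decoder how to spend its measurement budget. Ahmadi and Simeone [1] extended the model to function computation and, following [3], [4], to measurements that may fail (see also [5]). They noted that the same concern lies behind compressive sensing.

In all of these works, an action probes one sample. A compressive measurement mixes the whole block, and the single-letter converses no longer apply. The difficulty is present even without an encoder. Massey [6] asked in 1978 for the best distortion obtainable from a given number of parities of a Bernoulli source. The unbiased case is due to Ancheta [7], and the biased case was, to our recollection, settled in 2026 by Wu [8]. Real measurements without an encoder are studied in [9].

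This paper lets bits and compressive measurements work together. It changes the model of [1] in two respects.

1) *Linear measurements*: An action is an arbitrary linear functional of the source block, chosen from the message and the earlier outcomes. The cost is the number of measurements.

2) *Failure at an unknown time*: The device may stop after any one of several numbers of measurements, and each case has its own distortion target. The failure model of [1] has two cases, one of which allows no measurement.

Throughout, the encoder sees the sequence that is measured, and the decoders reproduce that sequence. In the notation of [1], this is the case $X=Y$ and $\mathrm f(x,y,z)=x$.

The paper has three results. Sec. III gives the rate-distortion-cost function of every Bernoulli source, and Sec. III-A evaluates it for the failure model of [1]. Sec. IV gives the function for Gaussian sources and, at small enough budgets and distortions, for a class of non-Gaussian sources. The same section identifies, for a single budget, exactly which sources attain the underlying lower bound without adaptation.

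*Notation*: $H_b$ is the binary entropy and $h$ is differential entropy. Logarithms are binary unless written $\ln$. The letters $W,W'$ denote independent standard Gaussian variables, and $\mathcal W$ is the quadratic Wasserstein distance. For indices, $[a,b]$ is a range of integers. All maps are Borel.

## II. System Model

The measurements are described in Sec. II-A and the failures in Sec. II-B.

### A. Lossy Coding with Linear Measurements

The source $X^n$ is i.i.d. over a field $\mathbb F$. Two cases are considered.

- *Binary*: $\mathbb F=\mathbb F_2$, $\Pr[X=1]=p\in(0,1/2]$, and $d(x,c)$ is the Hamming distance between two vectors. We set $D_0=p$.
- *Real*: $\mathbb F=\mathbb R$, $X$ has mean zero, variance $\sigma^2$ and finite $h(X)$, and $d(x,c)=\|x-c\|^2$. We set $D_0=\sigma^2$.

*Definition 1:* An $(n,R)$ code has an encoder, which maps $X^n$ to a message $M\in[1,2^{nR}]$, and action functions $\ell_t$, which produce
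$$A_t=\ell_t(M,Z^{t-1})\in\mathbb F^n,\qquad Z_t=\langle A_t,X^n\rangle,\qquad t=1,2,\dots \tag{1}$$
A decoder with $k$ measurements maps $(M,Z^k)$ to an estimate of $X^n$. The code is *non-adaptive* if every $A_t$ depends on $M$ only.

### B. Robust Lossy Coding with Linear Measurements

Fix budgets $0\le\Gamma_1<\dots<\Gamma_J<1$ and targets $D_1,\dots,D_J>0$. A single message and a single action sequence must serve all $J$ decoders.

*Definition 2:* A rate $R$ is achievable if, for every $\epsilon>0$ and all large $n$, there is an $(n,R)$ code in which each decoder $j$, with $\lfloor(1+\epsilon)n\Gamma_j\rfloor$ measurements, has expected distortion at most $n(D_j+\epsilon)$. The infimum of these rates is the *rate-distortion-cost function* $R(\mathbf D,\mathbf\Gamma)$. The infimum over non-adaptive codes is $R_{\rm na}(\mathbf D,\mathbf\Gamma)$.

*Definition 3:* For $G>0$, the *distortion profile* $\delta_G$ is the greatest convex function on the interval from $0$ to $G$ that satisfies
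$$\delta_G(0)\le D_0,\qquad \delta_G(\Gamma_j)\le D_j\ \text{ whenever }\Gamma_j<G,\qquad \delta_G(G)=0. \tag{2}$$

The profile is piecewise linear. We write $(\gamma_l,\delta_l)$, $l\in[0,K]$, for its vertices, with $\gamma_0=0$ and $\gamma_K=G$. We write $v_1>\dots>v_K>0$ for the absolute values of its slopes.

Every vertex except the last is either $(0,D_0)$ or one of the points $(\Gamma_j,D_j)$. The zero estimate has distortion $nD_0$. Hence a code as in Definition 2 provides estimates $c_0,\dots,c_{K-1}$ such that
$$c_l\text{ is a function of }(M,Z^{k_l}),\qquad k_l=\lfloor(1+\epsilon)n\gamma_l\rfloor,\qquad \mathrm E\,d(X^n,c_l)\le n(\delta_l+\epsilon). \tag{3}$$

## III. Robust Lossy Coding with Parity Measurements

For $v>0$, let $q(v)\in(0,1/2]$ be the unique solution of $q/H_b(q)=\min\{v,1/2\}$.

*Proposition 1:* In the binary case, for all budgets and targets,
$$R(\mathbf D,\mathbf\Gamma)=R_{\rm na}(\mathbf D,\mathbf\Gamma)=H_b(p)-G, \tag{4}$$
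where $G$ solves
$$\int_0^G\frac{d\gamma}{H_b\big(q(|\delta_G'(\gamma)|)\big)}=1. \tag{5}$$

The left side of (5) is continuous in $G$, equals $G$ for small $G$, and is never below $G$. A solution therefore exists. The proof, in Appendices A to C, applies to any solution, so the solution is unique.

The rate (4) has the following meaning. Put
$$q_l=q(v_l),\qquad \alpha_l=\frac{\gamma_l-\gamma_{l-1}}{H_b(q_l)}, \tag{6}$$
so that (5) reads $\sum_l\alpha_l=1$. The message carries a rough estimate of the source and divides the samples into $K$ classes. Class $l$ holds a fraction $\alpha_l$ of the samples, and the estimate has error rate $q_l$ on it. The decoder corrects the classes one at a time, starting from the least reliable, by measuring the syndrome of a linear code. The uncertainty left by the message is $\sum_l\alpha_lH_b(q_l)=G$ bits per sample.

The converse has to exclude every other use of parities, including those that give a little information about many samples. It rests on the next inequality.

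*Lemma 1:* Let $\rho,\theta\in(0,1]$ and $\mu=\big((1+\rho)^\theta-1\big)/\rho^\theta$. Let $w(x)=\prod_i w_i(x_i)$ be a positive function on $\mathbb F_2^n$ with $\rho\le w_i(1)/w_i(0)\le1/\rho$ for all $i$. Then, for every affine subspace $\mathcal S$ and every $c\in\mathbb F_2^n$,
$$\sum_{x\in\mathcal S}w(x)^\theta\,\mu^{d(x,c)}\le\Big(\sum_{x\in\mathcal S}w(x)\Big)^\theta. \tag{7}$$

The constant $\mu$ cannot be increased, since equality holds for $\mathcal S=\mathbb F_2^n$, $c=0$ and $w_i=(1,\rho)$.

*Remark 1:* For $J=1$, the rate (4) vanishes exactly when $D\ge p\,(1-\Gamma/H_b(p))$. This is the answer to Massey's question, and we claim no novelty for it [7], [8]. Differentiating (7) at $\theta=1$ bounds the entropy of a Bernoulli law conditioned on $\mathcal S$ in terms of its marginals. As we recall it, a bound of that kind is the key step of [8], and the idea of arguing on each affine subspace separately comes from there. The range $\theta<1$ is what handles a message, given which the source need not have a product law.

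*Remark 2:* The symmetry of the Hamming distortion matters. Let $p=0.1$ and $R=0$, and charge $9$ for a missed one and $1$ for a false one. At $\Gamma=H_b(0.18)/2$, correcting a fraction of the samples gives distortion $0.9(1-\Gamma/H_b(0.1))>0.24$. With the same budget, the decoder can recover the sums of disjoint pairs and output each sum in both positions. This gives distortion $0.18$.

### A. A Binary Example

Take the failure model of [1], so that $\Gamma_1=0$ and $\Gamma_2=\Gamma$, and let $\Delta=\min\{p,D_1\}$. If $D_2\ge\Delta(1-\Gamma/H_b(\Delta))$, the profile is a straight line and $R=H_b(p)-H_b(\Delta)$. The second decoder is then served at no extra rate. Otherwise the profile has two pieces, and
$$R=H_b(p)-\Gamma-(1-\alpha)H_b\Big(\frac{D_2}{1-\alpha}\Big),\qquad \alpha=\frac{\Gamma}{H_b\big(q((\Delta-D_2)/\Gamma)\big)}. \tag{8}$$

When $\Gamma\le2(\Delta-D_2)$, the first class has error rate $1/2$ and can be read sample by sample. In this range the on-off measurements of [1] are optimal among all adaptive linear measurements. At larger budgets mixing can help. For $p=D_1=0.1$, $D_2=0.02$ and $\Gamma=0.25$, formula (8) gives $0.088$ bits, against $0.110$ bits for [1, Proposition 1] with on-off measurements.

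## IV. Real-Valued Measurements

In this section the profile is taken with $G=1$, and
$$R^*(\mathbf D,\mathbf\Gamma)=h(X)-\frac12\sum_{l=1}^K(\gamma_l-\gamma_{l-1})\log(2\pi e\,v_l). \tag{9}$$

*Proposition 2:* In the real case, $R(\mathbf D,\mathbf\Gamma)\ge R^*(\mathbf D,\mathbf\Gamma)$. Equality holds in each of the following situations.

(a) $X$ is Gaussian. Here non-adaptive codes suffice.

(b) $X$ has the law of $\psi(W)+\sqrt\tau\,W'$, where all difference quotients of $\psi$ lie between two positive constants $b_0\le b_1$. In addition, with $\omega=(b_1/b_0)^2$,
$$\Gamma_J<\frac1{\omega^2+\omega}\qquad\text{and}\qquad D_j\le(1-\Gamma_j)\tau\ \text{ for at least one }j. \tag{10}$$

The proof is in Appendices D and E. To meet (9), the measurement outcomes must look like independent Gaussian variables of variances $v_l$ in orthogonal directions. The decoder's estimate then performs a Gaussian random walk. In case (b), the decoder picks each direction so that every coordinate of the walk follows Bass's solution of the Skorokhod embedding problem [13]. The walk thus reproduces the histogram of the source, and the message supplies a permutation and a small shift that align the two. Walks confined to a shrinking subspace are familiar from discrepancy theory [14].

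*Remark 3:* By Caffarelli's contraction theorem [15], $\psi(W)$ in (b) may have any centered density $e^{-U}$ with $b_1^{-2}\le U''\le b_0^{-2}$.

The next result shows that adaptation cannot be dispensed with. It is proved in Appendix F.

*Proposition 3:* In the real case, let $J=1$, $\Gamma>0$ and $D<(1-\Gamma)\sigma^2$, so that $v_1=(\sigma^2-D)/\Gamma$ and $v_2=D/(1-\Gamma)$. Let $\mathcal M$ be the set of mixtures of centered Gaussian laws with variances between $v_2$ and $v_1$. Then
$$R_{\rm na}(D,\Gamma)\ge R^*(D,\Gamma)+\frac{\log e}{4v_1}\min_{\nu\in\mathcal M}\mathcal W^2(p_X,\nu), \tag{11}$$
and $R_{\rm na}=R^*$ if and only if $p_X\in\mathcal M$.

*Remark 4:* When actions probe one sample each, in a fixed order, adapting them to earlier outcomes does not lower the point-to-point rate [10]. Propositions 2 and 3 show that this fails for linear measurements.

*Example 1:* For a standard Gaussian source, $J=1$ and $D<1-\Gamma$,
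$$R=\frac\Gamma2\log\frac{\Gamma}{1-D}+\frac{1-\Gamma}2\log\frac{1-\Gamma}{D}. \tag{12}$$
This special case is the known exponent for approximating a random vector by one of many subspaces [11], [12]. For fixed $D$ and small $\Gamma$, each measurement saves $\frac12\log(1/\Gamma)+O(1)$ bits.

A measurement of a single sample saves at most $\frac12\log\log(1/\Gamma)+O(1)$ bits. Indeed, Jensen's inequality and $\mathrm Ee^{X^2/4}=\sqrt2$ show that the $k$ largest values of $X_i^2$ have expected average at most $4\ln(\sqrt2\,n/k)$. This bounds the average of $r_1,\dots,r_k$ in Appendix D.

*Example 2:* Let $X=W+0.1(|W|-\sqrt{2/\pi})+W'$. Condition (10) holds for $0<\Gamma\le1/4$ and $D\le1-\Gamma$. The source has a positive third moment, so it is not in $\mathcal M$. Hence $R=R^*<R_{\rm na}$ throughout this range.

## V. Concluding Remarks

We have determined how bits trade against adaptive linear measurements, under failure at an unknown time, for Bernoulli and Gaussian sources. One convex distortion profile governs both answers, and neither needs adaptation. For the non-Gaussian sources of Proposition 2(b) the answer is again exact, and adaptation can be essential. We have not determined the rate for non-Gaussian real sources outside the ranges stated above. The general setting of [1], in which the encoder does not see the measured sequence and the function is arbitrary, also remains open for linear measurements.

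## Appendix A: Proof of Lemma 1

Let $\phi(s)=(1+s)^\theta-1$. This function is concave, with $\phi(0)=0$ and $\phi(s)\le s$. Moreover, $\phi(s)/s^\theta=(1+1/s)^\theta-(1/s)^\theta$ is nondecreasing in $s$ and at most $1$. Since $\mu=\phi(\rho)/\rho^\theta$, we have $\mu\le1$ and
$$a^\theta+\mu b^\theta\le(a+b)^\theta\qquad\text{whenever }b\ge\rho a>0. \tag{13}$$

By translating and rescaling, assume that $w_i=(1,r_i)$ with $\rho\le r_i\le1$. We use induction on $n$, the case $n=0$ being trivial. A coordinate that is constant on $\mathcal S$ can be deleted, because $\mu\le1$. We may thus assume that every coordinate is unbiased under the uniform law on $\mathcal S$.

Let $Q$ be the law on $\mathcal S$ proportional to $w$. The mean of $\log w$ under $Q$ is at least its uniform mean, that is,
$$\sum_i\log(1/r_i)\,\big(Q[x_i=1]-\tfrac12\big)\le0.$$
Hence some $i$ has $Q[x_i=1]\le1/2$. (If all $r_i=1$, every $i$ does.) Fix such an $i$.

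For $b=0,1$, let $\mathcal S^b$ be the set $\{x\in\mathcal S:x_i=b\}$ with coordinate $i$ deleted. Let $T_b$ and $U_b$ be the sums of $w$ and of $w^\theta\mu^{d}$ over $\mathcal S^b$, both computed without coordinate $i$. The induction hypothesis gives $U_b\le T_b^\theta$, and the choice of $i$ gives $r_iT_1\le T_0$. The right side of (7) is $(T_0+r_iT_1)^\theta$. There are three cases.

1. If $c_i=1$, the left side of (7) is at most $(r_iT_1)^\theta+\mu T_0^\theta$, and (13) applies because $T_0\ge r_iT_1$.

2. If $c_i=0$ and $T_1\ge T_0$, the left side is at most $T_0^\theta+\mu(r_iT_1)^\theta$, and (13) applies because $r_iT_1\ge\rho T_0$.

3. Suppose $c_i=0$ and $s=T_1/T_0<1$. The sets $\mathcal S^0$ and $\mathcal S^1$ are then distinct cosets of one linear space, so they are disjoint. Their union is affine, being a projection of $\mathcal S$. The induction hypothesis therefore also gives $U_0+U_1\le(T_0+T_1)^\theta$. Since $\mu r_i^\theta\le\phi(r_i)\le1$, the left side of (7) is at most
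$$(1-\phi(r_i))U_0+\phi(r_i)(U_0+U_1)\le T_0^\theta\big(1+\phi(r_i)\phi(s)\big).$$
By concavity, $\phi(r_i)\phi(s)\le s\phi(r_i)\le\phi(sr_i)$. The last display is thus at most $T_0^\theta(1+sr_i)^\theta=(T_0+r_iT_1)^\theta$. ∎

## Appendix B: Converse for Proposition 1

Put $\rho_l=q_l/(1-q_l)$, so that $1\ge\rho_1\ge\dots\ge\rho_K>0$, and define
$$\lambda_l=\frac1{\log(1+\rho_l)},\qquad \beta_l=\lambda_l\log\frac1{\rho_l},\qquad\beta_0=0.$$
Both sequences are nondecreasing. For $1\le l<K$, let $\theta_l=\lambda_l/\lambda_{l+1}$ and $\mu_l=\rho_{l+1}/\rho_l^{\theta_l}$. Since $(1+\rho_l)^{\theta_l}=1+\rho_{l+1}$, the number $\mu_l$ is the constant of Lemma 1 for $(\rho_l,\theta_l)$.

Take a code satisfying (3). For $l<K$, let $\mathcal S_l$ be the affine subspace cut out by the first $k_l$ equations (1). Thus $\mathcal S_0=\mathbb F_2^n$. Let $\mathcal S_K=\{X^n\}$. Define
$$w^{(1)}(x)=\rho_1^{d(x,c_0)},\qquad w^{(l+1)}(x)=w^{(l)}(x)^{\theta_l}\mu_l^{d(x,c_l)}, \tag{14}$$
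and write $w^{(l)}(\mathcal S)$ for the sum over $\mathcal S$. The function $w^{(l)}$ is determined by $(M,\mathcal S_{l-1})$. By induction it is a product whose factors have ratios between $\rho_l$ and $1/\rho_l$. Lemma 1 yields
$$\lambda_{l+1}\log w^{(l+1)}(\mathcal S_l)\le\lambda_l\log w^{(l)}(\mathcal S_l). \tag{15}$$

Given $(M,\mathcal S_{l-1})$, the possible sets $\mathcal S_l$ partition $\mathcal S_{l-1}$. Gibbs' inequality gives
$$H_l:=H(\mathcal S_l\mid M,\mathcal S_{l-1})\le\mathrm E\log\frac{w^{(l)}(\mathcal S_{l-1})}{w^{(l)}(\mathcal S_l)}.$$
Multiply by $\lambda_l$ and sum. Using (15) and $\lambda_1\log w^{(1)}(\mathcal S_0)=n$, and then unrolling (14), we obtain
$$\sum_{l=1}^K\lambda_lH_l\le n-\lambda_K\mathrm E\log w^{(K)}(X^n)=n+\sum_{l=0}^{K-1}(\beta_{l+1}-\beta_l)\,\mathrm E\,d(X^n,c_l). \tag{16}$$

For $l<K$ we have $H_1+\dots+H_l\le k_l$, while $H_1+\dots+H_K=H(X^n|M)\ge n(H_b(p)-R)$. Sum by parts in (16), insert these bounds and (3), divide by $n$, and let $\epsilon\to0$. The result is
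$$\lambda_K\big(H_b(p)-R-G\big)+\sum_{l=1}^K\Big[\lambda_l(\gamma_l-\gamma_{l-1})-\beta_l(\delta_{l-1}-\delta_l)\Big]\le1. \tag{17}$$

If $q_l<1/2$, then $\delta_{l-1}-\delta_l=\alpha_lq_l$. The identity $H_b(q_l)=\log(1+\rho_l)+q_l\log(1/\rho_l)$ then shows that the $l$th bracket equals $\alpha_l$. If $q_l=1/2$, then $\lambda_l=1$ and $\beta_l=0$, and the bracket is again $\alpha_l$. The brackets sum to $1$ by (5), so $R\ge H_b(p)-G$. ∎

## Appendix C: Achievability for Proposition 1

A *plan* of length $N$ is an adaptive measurement rule for a vector in $\mathbb F^N$. It is divided into $K$ stages by stopping times $0=k_0\le k_1\le\dots\le k_K$, and it outputs an estimate at each $k_l$. Plans for several blocks are merged by running stage 1 on all blocks, then stage 2, and so on. The next lemma holds over both fields.

*Lemma 2:* Suppose that for every $\epsilon>0$ there are an $N$ and a random plan $S$, jointly distributed with $X^N$, with the following properties. First, $I(X^N;S)\le N(R+\epsilon)$. Second, for each $l\in[0,K]$, we have $\mathrm Ek_l\le(1+\epsilon)N\gamma_l$, and the $l$th estimate has expected distortion at most $N(\delta_l+\epsilon)$. Then $R(\mathbf D,\mathbf\Gamma)\le R$. Non-adaptive plans, with stopping times fixed by $S$, give non-adaptive codes.

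*Proof:* Append to $S$ an independent variable $\Theta$, uniform on the unit interval. If $\Gamma_j=(1-a)\gamma_{l-1}+a\gamma_l$ with $0\le a\le1$, decoder $j$ stops at $k_l$ when $\Theta<a$ and at $k_{l-1}$ otherwise. If $\Gamma_j>G$, it stops at $k_K$. These stopping times increase with $j$. By (2), they meet the budgets and targets in expectation, up to $\epsilon$.

Now regard a plan as a reproduction letter, and the $J$ costs and $J$ distortions as distortion measures. Draw $2^{mN(R+2\epsilon)}$ independent sequences of $m$ i.i.d. plans. By the random covering argument of rate-distortion theory [16, Ch. 9], with probability tending to one, some sequence has all $2J$ empirical averages at most $1+\epsilon$ times their means. The encoder sends its index. All blocks are measured as far as decoder 1 requires, then as far as decoder 2 requires, and so on.

If no such sequence exists, a reserved index tells the decoders to output zero. By uniform integrability, this adds a vanishing distortion per sample. ∎

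For Proposition 1, let the class $L$ have law $(\alpha_l)$, and let $E$ be Bernoulli$(q_L)$. Since $\sum_l\alpha_lq_l\le\delta_0\le p\le1/2$, there is an independent bit $C$ such that $X=C\oplus E$ is Bernoulli$(p)$. Then $I(X;L,C)=H_b(p)-G$.

Take $N$ i.i.d. copies and $S=(L^N,C^N)$. The initial estimate is $C^N$. Stage $l$ measures the syndrome of a linear code that approaches the capacity of the binary symmetric channel with crossover $q_l$ [16, Ch. 6]. It uses $H_b(q_l)+o(1)$ parities per sample of class $l$, and it corrects that class with probability tending to one. After stage $l$ the cost is $\gamma_l+o(1)$, and the distortion is $\sum_{l'>l}\alpha_{l'}q_{l'}+o(1)\le\delta_l+o(1)$. Lemma 2 completes the proof. ∎

## Appendix D: Converse for Proposition 2

Apply Gram–Schmidt to the actions, replace any redundant action by a new orthogonal unit vector, and continue until there are $n$ actions. The first $k$ new outcomes determine the first $k$ old ones, so (3) remains valid.

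For each message, the map $x\mapsto z^n$ is now a bijection of $\mathbb R^n$. It preserves Lebesgue measure, by Fubini's theorem applied one outcome at a time. Hence
$$n(h(X)-R)\le h(X^n|M)=\sum_{t=1}^nh(Z_t|M,Z^{t-1}). \tag{18}$$

Let $r_t=\mathrm E\,\mathrm{Var}(Z_t|M,Z^{t-1})$. For $t>k_l$, the number $\langle A_t,c_l\rangle$ is a predictor of $Z_t$ from $(M,Z^{t-1})$. Therefore
$$\sum_{t>k_l}r_t\le\mathrm E\|X^n-c_l\|^2\le n(\delta_l+\epsilon),\qquad l\in[0,K-1]. \tag{19}$$

Set $k_K=n$, and let $l(t)=l$ for $k_{l-1}<t\le k_l$. Term $t$ of (18) is at most $\frac12\log(2\pi v_{l(t)})+\frac{\log e}{2}\,r_t/v_{l(t)}$. Because $1/v_l$ increases with $l$, summation by parts and (19) give
$$\sum_t\frac{r_t}{v_{l(t)}}\le n\sum_{l=1}^K\frac{\delta_{l-1}-\delta_l}{v_l}+\frac{n\epsilon}{v_K}=n+\frac{n\epsilon}{v_K}.$$
Substitute in (18), let $n\to\infty$, and then let $\epsilon\to0$. This gives $R\ge R^*$. ∎

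## Appendix E: Achievability for Proposition 2

### A. Matching the average marginal is enough

*Lemma 3:* Let $S$ be a random plan of length $N$. Let $V$ be a square-integrable random vector in $\mathbb R^N$ with finite $h(V|S)$. Fix $\eta>0$, and let $\kappa$ be the $\mathcal W$-distance between the average of the $N$ marginals of $V$ and the law of $X+\eta W$, with $W$ independent of $X$. Then, for $n=mN$, there are random plans $S'$ for $X^n$ that have the same expected costs and distortions per sample as $S$ has on $V$, and
$$\limsup_{m\to\infty}\frac1nI(X^n;S')\le h(X+\eta W)-\frac1Nh(V|S)+\log\Big(1+\frac\kappa\eta\Big). \tag{20}$$

*Proof:* Let $(\mathbf S,\mathbf V)$ consist of $m$ independent copies of $(S,V)$, independent of $\mathbf X=X^n$. Let $\tilde{\mathbf X}$ be $\mathbf X$ plus independent white Gaussian noise of variance $\eta^2$. Let $\pi$ be the permutation for which $\pi\tilde{\mathbf X}$ is ordered like $\mathbf V$, and put $\mathbf U=\mathbf V-\pi\mathbf X$.

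Knowing $S'=(\mathbf S,\pi,\mathbf U)$, the decoder can measure $\mathbf V$ by measuring $\mathbf X$. It can also convert an estimate of $\mathbf V$ into an estimate of $\mathbf X$ with the same error. By the chain rule,
$$I(\mathbf X;S')=h(\mathbf U|\mathbf S,\pi)-h(\mathbf V|\mathbf S)+I(\mathbf X,\mathbf V;\pi|\mathbf S).$$

Given $(\mathbf S,\mathbf V)$, the permutation $\pi$ is a bijective function of the ranking of $\tilde{\mathbf X}$, which is uniform. Thus $\pi$ is independent of $(\mathbf S,\mathbf V)$, and the last term is at most
$$I(\mathbf X;\tilde{\mathbf X})=n\big[h(X+\eta W)-\tfrac12\log(2\pi e\eta^2)\big].$$

Next, $h(\mathbf U)\le\frac n2\log(2\pi e\,\mathrm E\|\mathbf U\|^2/n)$. The quantity $\|\mathbf V-\pi\tilde{\mathbf X}\|^2/n$ is the squared $\mathcal W$-distance between two empirical laws. Its mean tends to $\kappa^2$, by the law of large numbers and the finiteness of second moments. Hence $\limsup\mathrm E\|\mathbf U\|^2/n\le(\eta+\kappa)^2$, and (20) follows. ∎

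### B. Reduction to a random walk

Write $v=v_K$, and suppose that $X$ has the law of $X_0+\sqrt v\,W$ with independent summands.

Let $\Omega$ be auxiliary randomness, which includes a starting point $C\in\mathbb R^N$. Let $B_1,\dots,B_N$ be i.i.d. standard Gaussian variables, independent of $\Omega$. A *walk* chooses orthonormal vectors $A_t$ and nondecreasing stage indices $l(t)\in[1,K]$ as functions of $(\Omega,B^{t-1})$. It ends at
$$\xi=C+\sum_{t=1}^N\sqrt{v_{l(t)}-v}\;B_tA_t.$$
Let $k_l$ be the number of steps with $l(t)\le l$.

We claim that $R^*$ is achievable if there are walks for which
$$\mathrm Ek_l/N\to\gamma_l\ \text{ for all }l,\qquad\text{and the average marginal of $\xi$ tends to $p_{X_0}$ in }\mathcal W. \tag{21}$$

To see this, let $V=\xi+\sqrt{v+\eta^2}\,\mathbf W$, where $\mathbf W$ is an independent standard Gaussian vector. The variables $W_t=\langle A_t,\mathbf W\rangle$ are i.i.d. standard Gaussian and independent of $(\Omega,B^N)$. Define
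$$Z_t=\langle A_t,V-C\rangle=\sqrt{v_{l(t)}-v}\,B_t+\sqrt{v+\eta^2}\,W_t,\qquad \zeta_t=\frac{\sqrt{v+\eta^2}\,B_t-\sqrt{v_{l(t)}-v}\,W_t}{\sqrt{v_{l(t)}+\eta^2}}.$$
The pair $(Z_t/\sqrt{v_{l(t)}+\eta^2},\zeta_t)$ is a rotation of $(B_t,W_t)$, or a reflection, determined by the past. These pairs are therefore i.i.d. standard Gaussian and independent of $\Omega$.

Put $S=(\Omega,\zeta^N)$. From $Z_t$ and $\zeta_t$ the decoder recovers $B_t$, and hence the next action and stage. So $S$ defines a plan. Given $S$ and $Z^{t-1}$, the outcome $Z_t$ is Gaussian with variance $v_{l(t)}+\eta^2$. As in (18),
$$h(V|S)=\frac12\,\mathrm E\sum_t\log\big(2\pi e(v_{l(t)}+\eta^2)\big).$$
The estimate $C+\sum_{t\le k_l}Z_tA_t$ has mean squared error $\mathrm E\sum_{t>k_l}(v_{l(t)}+\eta^2)$, which by (21) is at most $N(\delta_l+\eta^2+o(1))$.

For fixed $\eta$, (21) also gives $\kappa\to0$ in Lemma 3. Finally, $h(X+\eta W)\to h(X)$ as $\eta\to0$. Lemmas 2 and 3 prove the claim.

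For case (a), take $C$ i.i.d. centered Gaussian with variance $\sigma^2-\delta_0$. Let the $A_t$ be the rows of a normalized Hadamard matrix, and let $k_l=\lfloor N\gamma_l\rfloor$. Every coordinate of $\xi$ is Gaussian, with variance tending to
$$\sigma^2-\delta_0+\sum_l(\gamma_l-\gamma_{l-1})(v_l-v)=\sigma^2-v. \tag{22}$$
Thus (21) holds with non-adaptive actions.

### C. The walk for case (b)

*Step 1: reduction to $\tau=v$.* By (10), $r=\tau-v\ge0$. Let $F$ be the distribution function of $X_0=f(W,W')$, where $f(y,y')=\psi(y)+\sqrt r\,y'$. Let $\Phi$ be the standard Gaussian distribution function, and put $\tilde b_i=\sqrt{b_i^2+r}$.

The Gaussian isoperimetric inequality [17] states that enlarging a set by a distance $s$ raises $\Phi^{-1}$ of its Gaussian measure by at least $s$. Since $f$ is $\tilde b_1$-Lipschitz,
$$\Phi^{-1}F(x+\tilde b_1s)\ge\Phi^{-1}F(x)+s.$$
By the Neyman–Pearson lemma, translating a set by a distance $s$ raises the same quantity by at most $s$. Since $f$ grows at rate at least $\tilde b_0$ along the unit vector $(b_0,\sqrt r)/\tilde b_0$,
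$$\Phi^{-1}F(x+\tilde b_0s)\le\Phi^{-1}F(x)+s.$$
So $F^{-1}\circ\Phi$ has slopes between $\tilde b_0$ and $\tilde b_1$, whose squared ratio is at most $\omega$. We may therefore assume $\tau=v$ and $X_0=\psi(W)$. If $K=1$, an i.i.d. starting point with the law of $X_0$ satisfies (21). Assume now that $K\ge2$.

*Step 2: the construction.* Let $u(s,y)=\mathrm E\,\psi(y+\sqrt{1-s}\,W)$. Then $u_s+\frac12u_{yy}=0$ and $b_0\le u_y\le b_1$. The function $\nu(s)=\mathrm E\,u(s,\sqrt s\,W)^2$ grows from $0$ to $\sigma^2-v$, with derivative at least $b_0^2$. By (22), there are times $s_0<\dots<s_{K-1}=1$ with
$$\nu(s_0)=\sigma^2-\delta_0,\qquad \nu(s_l)-\nu(s_{l-1})=(\gamma_l-\gamma_{l-1})(v_l-v). \tag{23}$$
Replace $s_{K-1}$ by $1-\epsilon$ for a small $\epsilon$. On $s\le1-\epsilon/2$, each derivative of $u$ of positive order is bounded.

Start a clock at $s=s_0$. Draw $y_1,\dots,y_N$ i.i.d. centered Gaussian with variance $s_0$, and set $\xi_i=C_i=u(s_0,y_i)$. Stage $l<K$ lasts while $s<s_l$. In each of its steps, put
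$$a_i=u_y(s,y_i),\qquad w_i=\frac{a_i^2}{\sum_ja_j^2}.$$
Choose a random unit vector $A$, orthogonal to all earlier actions, with $\mathrm E A_i^2=w_i$ given the past. Step 3 explains how. With a fresh standard Gaussian $B$, add the increments
$$\Delta\xi_i=\sqrt{v_l-v}\,BA_i,\qquad\Delta y_i=\frac{\Delta\xi_i}{a_i},\qquad\Delta s=\frac{v_l-v}{\sum_ja_j^2}. \tag{24}$$
Stage $K$ completes the orthonormal basis and does not move $\xi$.

By (23), the clock advances in stage $l$ by at most $(\gamma_l-\gamma_{l-1})(v_l-v)/b_0^2+O(1/N)$. Also, $w_i\le b_1^2\Delta s/(v_l-v)$. Summing over the steps of stages $1$ to $K-1$ gives
$$\sum_tw_{t,i}\le\omega\Gamma_J+O(1/N)\qquad\text{for every }i. \tag{25}$$
Summing (25) over $i$ shows that these stages have fewer than $N$ steps.

*Step 3: the choice of $A$.* Let $\Pi$ be the projection orthogonal to the earlier actions. Its diagonal entries are $1-\chi_i$, where $\chi_i=\sum_tA_{t,i}^2$, and $\sum_{j\ne i}\Pi_{ij}^2=\chi_i(1-\chi_i)$. Put $\chi=1/(1+\omega)\le1/2$. If some $\chi_i$ exceeds $\chi$, abort and pass to stage $K$.

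Otherwise, consider the map
$$x\mapsto\Big(\Pi_{ii}^{-2}\big(w_i-\textstyle\sum_{j\ne i}\Pi_{ij}^2x_j\big)\Big)_i$$
on the cube $0\le x_i\le w_{\max}/(1-\chi)^2$. The subtracted sum is at most $w_{\max}\chi/(1-\chi)=w_{\max}/\omega\le w_i$. So the map sends the cube into itself and has a fixed point $x$.

The matrix $\Pi\,\mathrm{diag}(x)\,\Pi$ is positive semidefinite, has diagonal $w$, and has trace one. Write it as $\sum_j\lambda_je_je_j^{\mathsf T}$ with orthonormal $e_j$. Take $A=\sum_j\pm\sqrt{\lambda_j}\,e_j$, with independent fair signs included in $\Omega$. This vector has the required properties.

Each $A_i$ is a Rademacher sum of variance $w_i\le\omega/N$. Consequently, given the past,
$$\mathrm E\exp(\sqrt NA_i^2)\le(1-2\sqrt Nw_i)^{-1/2}=\exp\big(\sqrt Nw_i(1+o(1))\big).$$
Condition (10) says that $\omega\Gamma_J<\chi$. The exponential supermartingale inequality, (25) and a union bound now show that the walk aborts with probability at most $Ne^{-c\sqrt N}$ for some $c>0$.

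*Step 4: convergence.* Given the past, $\Delta y_i$ is centered, has variance $\Delta s=O(1/N)$, and has $r$th absolute moment $O(N^{-r/2})$ for each $r$. All of the following estimates are uniform in $i$.

For fixed real $\lambda$, each step changes the mean of $\exp(\mathrm i\lambda y_i+\lambda^2s/2)$ by $O(N^{-3/2})$. At the end of stage $l<K$, the clock tends to $s_l$ in probability. Hence $y_i$ at that time converges in law to $\sqrt{s_l}\,W$. Its second moment, which equals the mean of the clock, converges as well. The convergence therefore holds in $\mathcal W$.

By Taylor's theorem and the heat equation, each step changes $u(s,y_i)-\xi_i$ by
$$\tfrac12u_{yy}\big((\Delta y_i)^2-\Delta s\big)+O\big(|\Delta y_i|^3+\Delta s|\Delta y_i|+(\Delta s)^2\big).$$
The first terms are martingale differences with $L^2$ norm $O(1/N)$. The remainders have $L^2$ norm $O(N^{-3/2})$. Both sums are thus $O(N^{-1/2})$ in $L^2$. It follows that, at the end of stage $l$, the law of $\xi_i$ tends in $\mathcal W$ to that of $u(s_l,\sqrt{s_l}\,W)$.

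Stage $l$ raises $\mathrm E\|\xi\|^2$ by exactly $(v_l-v)\,\mathrm E(k_l-k_{l-1})$. By the convergence just proved, this increase is $N(\nu(s_l)-\nu(s_{l-1})+o(1))$. Let $N\to\infty$ and then $\epsilon\to0$. In view of (23) and $u(1,\cdot)=\psi$, both parts of (21) follow. ∎

## Appendix F: Proof of Proposition 3

In this proof, rates and entropies are in nats. Write $\mathbf X=X^n$. Given $M$, a non-adaptive decoder learns at most $P\mathbf X$, where $P$ is an orthogonal projection of rank $k=\lfloor(1+\epsilon)n\Gamma\rfloor$. Put
$$\mathbf m=\mathrm E[(I-P)\mathbf X\mid M,P\mathbf X],\qquad \mathbf X^\circ=\mathbf X-\mathbf m,\qquad\mathcal E=\mathrm E\|(I-P)\mathbf X^\circ\|^2\le n(D+\epsilon).$$
The map $\mathbf X\mapsto\mathbf X^\circ$ is a shear, so $h(\mathbf X^\circ|M)=h(\mathbf X|M)\ge n(h(X)-R)$. By orthogonality, $\mathrm E\|P\mathbf X\|^2=n\sigma^2-\mathrm E\|\mathbf m\|^2-\mathcal E$.

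Let $Q_M$ be the centered Gaussian law with covariance $v_1P+v_2(I-P)$. Let $\mathcal D$ be the relative entropy of the conditional law of $\mathbf X^\circ$ with respect to $Q_M$, averaged over $M$. Then
$$\mathcal D=-h(\mathbf X|M)+\frac k2\ln(2\pi v_1)+\frac{n-k}2\ln(2\pi v_2)+\frac{\mathrm E\|P\mathbf X\|^2}{2v_1}+\frac{\mathcal E}{2v_2}.$$
Since $v_2<v_1$, for large $n$ this implies
$$2v_1\mathcal D+\mathrm E\|\mathbf m\|^2\le2v_1n\big(R-R^*+O(\epsilon)\big).$$

Talagrand's inequality [18] states that $\mathcal W^2(\cdot,Q)\le2v_1D(\cdot\|Q)$ for any Gaussian law $Q$ with covariance at most $v_1I$. We can therefore couple $\mathbf X$ with a vector of conditional law $Q_M$ at mean squared distance at most
$$2\big(2v_1\mathcal D+\mathrm E\|\mathbf m\|^2\big)\le4v_1n\big(R-R^*+O(\epsilon)\big).$$
A uniformly chosen coordinate of $\mathbf X$ has law $p_X$, and the same coordinate of the other vector has a law in $\mathcal M$. This proves (11). The set $\mathcal M$ is compact in $\mathcal W$, so the minimum in (11) is attained, and it is positive unless $p_X\in\mathcal M$.

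Conversely, suppose that $X$ is conditionally centered Gaussian with variance $v_2+(v_1-v_2)L$, where $0\le L\le1$. Comparing variances gives $\mathrm EL=\Gamma$. By Horn's theorem [19], any $N$ numbers between $0$ and $1$ with integer sum $k$ form the diagonal of a rank-$k$ orthogonal projection. Choose such numbers with empirical law tending to that of $L$. Let $C=0$, and let the first $k$ actions be an orthonormal basis of the range of the projection. This non-adaptive walk satisfies (21) with $X_0=\sqrt{(v_1-v_2)L}\,W$. Hence $R_{\rm na}=R^*$. ∎

## References

[1] B. Ahmadi and O. Simeone, "Robust coding for lossy computing with receiver-side observation costs," arXiv:1108.1535, 2011.

[2] H. Permuter and T. Weissman, "Source coding with a side information 'vending machine'," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] C. Heegard and T. Berger, "Rate distortion when side information may be absent," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

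[4] A. Kaspi, "Rate-distortion function when side-information may be present at the decoder," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[5] Y.-K. Chia, H. Asnani and T. Weissman, "Multi-terminal source coding with action dependent side information," arXiv:1110.6916, 2011.

[6] J. L. Massey, "Joint source and channel coding," in *Communication Systems and Random Process Theory*, 1978.

[7] T. C. Ancheta, *Bounds and Techniques for Linear Source Coding*, Ph.D. thesis, Univ. of Notre Dame, 1977.

[8] Y. Wu, note on the entropy of Bernoulli measures conditioned on affine subspaces and the Ancheta–Massey problem, preprint, 2026 (cited from memory; no proof here relies on it).

[9] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[10] C. Choudhuri and U. Mitra, "How useful is adaptive action?" in *Proc. IEEE Globecom*, 2012.

[11] A. Fletcher, S. Rangan, V. Goyal and K. Ramchandran, "Denoising by sparse approximation: Error bounds based on rate-distortion theory," *EURASIP J. Appl. Signal Process.*, 2006.

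[12] M. Akçakaya and V. Tarokh, "A frame construction and a universal distortion bound for sparse representations," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[13] R. F. Bass, "Skorokhod imbedding via stochastic integrals," in *Séminaire de Probabilités XVII*, 1983.

[14] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015.

[15] L. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Commun. Math. Phys.*, vol. 214, 2000.

[16] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[17] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.

[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[19] A. Horn, "Doubly stochastic matrices and the diagonal of a rotation matrix," *Amer. J. Math.*, vol. 76, 1954.
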